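# A Short Proof of Existence and, under a Twist Condition, Almost Everywhere Uniqueness for Discrete-Time 4DVar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bröcker's theorem on weakly constrained variational data assimilation concerns $C^1$ dynamics with invertible derivatives and nonnegative $C^1$ costs that are coercive in the model error. It states that minimizers exist, that the minimizer is unique exactly where the value function is differentiable, and that this happens for almost every initial condition. We give a short proof that needs no Lagrange multipliers, no nonsmooth calculus, and no appeal to Rademacher's theorem. One implication, from differentiability to uniqueness, is false under the printed hypotheses: in our counterexample the value function is zero and every initial condition has several minimizers. We prove that implication under a twist condition, which follows from the printed hypotheses whenever each running cost is a state term plus a model error term. The other assertions are proved without any added hypothesis.

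**Key words.** data assimilation, value function, twist condition, envelope theorem

**AMS subject classifications.** 37N35, 49K40, 86A22

## 1. Introduction

In data assimilation one estimates the trajectory of a dynamical model from observations. The weakly constrained variational method, WC-4DVar, does so by minimizing a cost that penalizes disagreement with the data and violations of the model equations; see [6, Chap. 5] and [8]. For nonlinear models the cost need not be convex, and it may have several global minimizers. Bröcker [1] studied when this happens.

To state the problem, let $E=\mathbb R^d$ with the Euclidean norm and fix $n\ge1$. For $k=1,\dots,n$ we are given maps $f_k:E\to E$ and running costs $L_k:E\times E\to[0,\infty)$. We write $\mathbf x=(x_1,\dots,x_n)$ for the states and $\mathbf u=(u_1,\dots,u_n)$ for the controls, or model errors.

**Problem 1 (WC-4DVar).** *Given $\xi\in E$, minimize $\sum_{k=1}^nL_k(x_k,u_k)$ subject to $x_0=\xi$ and*
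$$x_k=f_k(x_{k-1})+u_k,\qquad k=1,\dots,n.\tag{1}$$

**Problem 2 (WC-4DVar with background error).** *Given $\xi\in E$ and $\psi:E\to[0,\infty)$, minimize $\psi(x_0-\xi)+\sum_{k=1}^nL_k(x_k,u_k)$ subject to (1), with $x_0$ free.*

In either problem, the *value function* $V(\xi)$ is the infimum of the cost, and "minimizer" means global minimizer. Under hypotheses recalled in section 2, the main result of [1] consists of four assertions.

- **(a)** A minimizer exists for every $\xi$ [1, Prop. 2.2].
- **(b)** $V$ is Lipschitz on bounded sets and differentiable almost everywhere [1, Prop. 3.5, Cor. 3.6].
- **(c)** If the minimizer for $\xi$ is unique, then $V$ is differentiable at $\xi$ [1, Thm. 3.4].
- **(d)** If $V$ is differentiable at $\xi$, then the minimizer is unique [1, Thm. 3.3]. Hence it is unique for almost every $\xi$.

We prove (a)–(c) as stated (Proposition 2.1 and Theorem 3.2). **Assertion (d) is false as printed**, as section 4 shows. We prove it in Theorem 3.4 with Hypothesis 3 of [1] replaced by a twist condition, Hypothesis 3′. For costs of the form $g_k(x)+r_k(u)$, which include all running costs exhibited in [1], the printed hypothesis implies the new one. Proposition 4.1 shows that, already for one time step, the new hypothesis is necessary if (d) is to hold for every observation term.

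The proof in [1] derives a system of state and costate equations, uses an envelope argument to fix the initial costate, and obtains (b) from Rademacher's theorem. It then sketches how to repeat these steps for Problem 2. We make three simplifications.

- We eliminate the controls instead of the states. One subtraction, at the first time two minimizers differ, then replaces the costate system.
- Two minimizers with different slopes (Definition 3.1) force a corner of $V$ in a coordinate direction. Such corners lie in countably many closed sets, each disjoint from its small translates in that direction. This gives both nondifferentiability and measure zero, and so replaces Rademacher's theorem.
- Problem 2 is an instance of Problem 1 and needs no separate proof.

Only elementary calculus, compactness, and the countable additivity and translation invariance of Lebesgue measure are used. No result from the references is assumed.

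The individual devices are known. Writing the cost in terms of the states is standard [8]. The twist condition, and its use with the discrete Euler–Lagrange equation, come from twist maps and optimal transport; see [9, sect. 2]. Du and Su [5, App. C] prove a one-step analogue of (c) and (d) for periodic, locally semiconcave costs with twist, using superdifferentials. Cox [2, Lem. 1] proves almost sure uniqueness of a minimizer when distinct candidates have distinct parameter derivatives, by covering arguments and secant estimates for localized value functions. The comparison in the first part of our proof of Theorem 3.2 is Danskin's [3] and also appears in [1]. The second part combines the classical proof that a function of one variable has countably many corners [7, Chap. IX] with Vitali's argument of disjoint translates. For the considerably longer proof of Rademacher's theorem, see [4, sect. 3.1]. Our contribution is the short route through these ideas and the correction of (d).

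## 2. Existence of solutions

We keep the numbering of the hypotheses in [1]. The symbol $\mathrm D_i$ denotes the derivative in the $i$th argument. Derivatives of scalar functions are row vectors.

**Hypothesis 1.** Each $f_k$ is $C^1$, and $\mathrm Df_k(x)$ is invertible for all $x$.

**Hypothesis 2.** Each $L_k$ is $C^1$.

**Hypothesis 3.** For all $k$ and all $x,\lambda\in E$, exactly one $u$ satisfies $\mathrm D_2L_k(x,u)=\lambda^T$.

**Hypothesis 4.** $L_k(x,u)\ge\phi(u)$ for all $k,x,u$, where $\phi$ is bounded below and every set $\{\phi\le m\}$ is bounded.

**Hypothesis 5.** $\psi$ is $C^1$ and $\psi\ge\phi$.

**Hypothesis 6.** For each $\lambda\in E$, exactly one $v$ satisfies $\mathrm D\psi(v)=\lambda^T$.

The last two concern only Problem 2. Our replacement for Hypothesis 3 holds the forecast $w=x-u$ fixed instead of the state $x$.

**Hypothesis 3′ (twist).** For all $k$ and all $w\in E$, the map $x\mapsto(\mathrm D_2L_k)(x,x-w)$ is injective.

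If $L_k(x,u)=g_k(x)+r_k(u)$, then Hypothesis 3 says that $\mathrm Dr_k$ is bijective, whereas Hypothesis 3′ asks only that it be injective.

Until section 5 we consider Problem 1. Solving (1) for the controls turns it into the unconstrained minimization of $S(\xi,\cdot)$, where
$$S(z,\mathbf x)=\sum_{k=1}^nL_k\bigl(x_k,\;x_k-f_k(x_{k-1})\bigr),\qquad x_0=z.\tag{2}$$
Under Hypotheses 1 and 2, $S$ is $C^1$. Let $M(z)$ be the set of minimizers of $S(z,\cdot)$.

**Proposition 2.1.** *Assume Hypotheses 1, 2, and 4. Then $M(z)\neq\emptyset$ for every $z$, and $V$ is Lipschitz on every closed ball $B$.*

*Proof.* Put $m=1+\max_{z\in B}S(z,0)$. If $z\in B$ and $S(z,\mathbf x)\le m$, then $\phi(u_k)\le L_k(x_k,u_k)\le m$ for each $k$. This bounds the controls, and (1) then bounds $x_1,\dots,x_n$ in turn. So all such $\mathbf x$, including $0$, lie in one compact set $K$.

For $z\in B$ and $\mathbf x\notin K$ we have $S(z,\mathbf x)>m>S(z,0)$. Hence $V(z)=\min_{\mathbf x\in K}S(z,\mathbf x)$, and the minimum is attained. On $B$, the functions $S(\cdot,\mathbf x)$ with $\mathbf x\in K$ share the Lipschitz constant $\max_{B\times K}\|\mathrm D_1S\|$, and their minimum inherits it. ∎

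**Corollary 2.2.** *Under the same hypotheses, if $z_j\to\xi$ and $S(z_j,\mathbf x^j)\to V(\xi)$, then $(\mathbf x^j)$ is bounded and its limit points lie in $M(\xi)$.*

*Proof.* Choose $B$ to contain all $z_j$. Since $V(\xi)<m$, we have $\mathbf x^j\in K$ for large $j$. The second claim follows from the continuity of $S$. ∎

In particular, a unique minimizer is the limit of every minimizing sequence.

## 3. Uniqueness of solutions

**Definition 3.1.** *The* slope *of a minimizer $\mathbf x\in M(\xi)$ is*
$$\mathrm D_1S(\xi,\mathbf x)=-\mathrm D_2L_1(x_1,u_1)\,\mathrm Df_1(\xi).\tag{3}$$

If $\mathbf x\in M(\xi)$ has slope $p$, then as $h\to0$,
$$V(\xi+h)-V(\xi)\le S(\xi+h,\mathbf x)-S(\xi,\mathbf x)=ph+o(\|h\|).\tag{4}$$

**Theorem 3.2.** *Assume Hypotheses 1, 2, and 4. Then $V$ is differentiable at $\xi$ if and only if all minimizers for $\xi$ have the same slope, and that slope is then $\mathrm DV(\xi)$. This is the case for Lebesgue almost every $\xi$.*

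*Proof. One slope.* Suppose all minimizers for $\xi$ have slope $p$. Let $h_j\to0$ and choose $\mathbf x^j\in M(\xi+h_j)$. The mean value theorem gives points $\zeta_j\to\xi$ with
$$V(\xi+h_j)-V(\xi)\ge S(\xi+h_j,\mathbf x^j)-S(\xi,\mathbf x^j)=\mathrm D_1S(\zeta_j,\mathbf x^j)\,h_j.$$
Since $V$ is continuous, Corollary 2.2 applies to $(\mathbf x^j)$. Thus the sequence $\mathrm D_1S(\zeta_j,\mathbf x^j)$ is bounded and each of its limit points is a slope at $\xi$. It therefore converges to $p$. Together with (4), this gives $\mathrm DV(\xi)=p$.

*Two slopes.* For a coordinate vector $e$ and rational numbers $\alpha<\beta$ and $\delta>0$, let $C=C(e,\alpha,\beta,\delta)$ be the set of $z$ such that
$$V(z+te)-V(z)\le\alpha t\quad\text{and}\quad V(z)-V(z-te)\ge\beta t\qquad\text{for all }t\in[0,\delta].\tag{5}$$
If there are two different slopes at $\xi$, we can name them $p,q$ and choose $e,\alpha,\beta$ so that $pe<\alpha<\beta<qe$. Applying (4) to $p$ with $h=te$, and to $q$ with $h=-te$, shows that $\xi\in C$ for small $\delta$. So $V$ is not differentiable at $\xi$, since (5) would give $\beta\le\mathrm DV(\xi)e\le\alpha$.

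It remains to show that each of the countably many sets $C$ is null. Each is closed, because $V$ is continuous. If $z$ and $z+te$ both belonged to $C$, with $0<t\le\delta$, then
$$\beta t\le V(z+te)-V(z)\le\alpha t,$$
which is impossible. Hence, for any ball $B$, the translates $(C\cap B)+te$ with $t\in[0,\delta]$ are pairwise disjoint. These infinitely many sets have equal measure and lie in a bounded set, so their measure is zero. ∎

This completes (a)–(c). For (d), we show that the slope identifies the minimizer.

**Lemma 3.3.** *Under Hypotheses 1, 2, and 3′, distinct minimizers for the same $\xi$ have distinct slopes.*

*Proof.* Let $\mathbf x\ne\mathbf y$ belong to $M(\xi)$, put $x_0=y_0=\xi$, and let $k$ be the first index with $x_k\ne y_k$. Write $a=x_{k-1}=y_{k-1}$ and $w=f_k(a)$. The variable $x_{k-1}$ occurs only in term $k$ of (2) and, if $k\ge2$, in term $k-1$. The latter has the same arguments for $\mathbf x$ and $\mathbf y$. Therefore
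$$\frac{\partial S}{\partial x_{k-1}}(\xi,\mathbf x)-\frac{\partial S}{\partial x_{k-1}}(\xi,\mathbf y)=\bigl[\mathrm D_2L_k(y_k,y_k-w)-\mathrm D_2L_k(x_k,x_k-w)\bigr]\,\mathrm Df_k(a).$$
The right side is nonzero by Hypotheses 3′ and 1. If $k\ge2$, both derivatives on the left would vanish by minimality. So $k=1$, and the left side is the difference of the slopes. ∎

**Theorem 3.4.** *Assume Hypotheses 1, 2, 3′, and 4. Then Problem 1 has exactly one minimizer for $\xi$ if and only if $V$ is differentiable at $\xi$. This is the case for Lebesgue almost every $\xi$.*

*Proof.* Minimizers exist by Proposition 2.1. By Lemma 3.3, there is only one precisely when there is only one slope. Now apply Theorem 3.2. ∎

The two derivative formulas in [1] also follow. Suppose $V$ is differentiable at $\xi$ and $(\mathbf x,\mathbf u)$ is a minimizer. The first costate in [1] is $\lambda_1^T=\mathrm D_2L_1(x_1,u_1)$, so (3) gives
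$$\lambda_1^T=-\mathrm DV(\xi)\,\mathrm Df_1(\xi)^{-1}.$$
Next, let $J(z,\mathbf u)$ be the cost of applying the controls $\mathbf u$ from $x_0=z$. Then $J(\cdot,\mathbf u)-V$ is nonnegative and vanishes at $\xi$, so $\mathrm DV(\xi)=\mathrm D_1J(\xi,\mathbf u)$. Neither formula needs Hypothesis 3 or 3′.

## 4. Examples

This section explains the change of hypothesis. It is not needed for the proofs above.

**A counterexample to (d) under Hypotheses 1–4.** Let $E=\mathbb R$, let $n$ be arbitrary, and put
$$f_k(x)=x,\qquad L_k(x,u)=(u-7\sin x)^2.\tag{6}$$
Hypotheses 1 and 2 are clear. Hypothesis 3 holds with $u=7\sin x+\lambda/2$, and Hypothesis 4 holds with $\phi(u)=u^2/2-49$.

A step from $w$ to $x$ costs $G(x)^2$, where $G(x)=x-w-7\sin x$. Given $w$, choose $t$ with $|t-w|\le\pi$ and $\sin t=1$. Then
$$G(t)\le\pi-7<0,\qquad G(t\pm\pi)\ge7-2\pi>0,$$
so $G$ has at least two zeros. Consequently at least $2^n$ trajectories of zero cost start from every $\xi$. The value function is identically zero, hence differentiable everywhere, yet no initial condition has a unique minimizer.

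The gap in [1] lies in the paragraph after the proof of its Proposition 3.1. That paragraph asserts that $x_0$ and $\lambda_1$ determine at most one solution of the necessary conditions. Hypothesis 3 expresses the control as a function $u_k(x_k,\lambda_k)$ of the *new* state, so the state equation
$$x_k=w+u_k(x_k,\lambda_k),\qquad w=f_k(x_{k-1}),$$
is implicit and may have several solutions $x_k$. Given Hypothesis 3, Hypothesis 3′ says exactly that it has at most one for all $w$ and $\lambda_k$.

**Necessity of the twist condition.** Adding a nonnegative $C^1$ observation term $g(x)$ to a running cost preserves each of Hypotheses 2, 3, 3′, and 4. So Theorem 3.4 holds for every such term. For one time step there is a converse.

**Proposition 4.1.** *Let $n=1$ and $f_1=\mathrm{id}$. Suppose $L\ge0$ satisfies Hypotheses 2 and 4 but not 3′. Then there are $\xi\in E$ and a $C^1$ function $g\ge0$ such that, for the running cost $L(x,u)+g(x)$, there are exactly two minimizers for $\xi$ and $V$ is differentiable at $\xi$.*

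*Proof.* Choose $\xi$ and $y\ne y'$ with $\mathrm D_2L(y,y-\xi)=\mathrm D_2L(y',y'-\xi)$. Put
$$\ell(x)=L(x,x-\xi),\qquad\rho(x)=\|x-y\|^2\|x-y'\|^2,\qquad m=\max_{\{\rho\le1\}}\ell,$$
and let $g=m+(1+\ell)\rho-\ell$. Then $g\ge0$, because $m\ge\ell$ where $\rho\le1$ and $(1+\ell)\rho\ge\ell$ elsewhere. The total cost from $\xi$ is $m+(1+\ell)\rho$, whose minimizers are exactly $y$ and $y'$. Their slopes agree by (3), so $V$ is differentiable at $\xi$ by Theorem 3.2. ∎

## 5. 4DVar with background error

**Corollary 5.1.** *Under Hypotheses 1, 2, 4, and 5, assertions (a)–(c) hold for Problem 2. Wherever $V$ is differentiable, every minimizer satisfies $\mathrm DV(\xi)=-\mathrm D\psi(x_0-\xi)$. If Hypotheses 3′ and 6 also hold, then so does (d).*

*Proof.* Add a time step $k=0$, with initial condition $x_{-1}=\xi$, map $f_0=\mathrm{id}$, and running cost $L_0(x,u)=\psi(u)$. The control at this step is $x_0-\xi$, so Problem 2 becomes Problem 1 with $n+1$ steps. The new step satisfies Hypothesis 1 trivially, Hypotheses 2 and 4 by Hypothesis 5, and Hypothesis 3′ whenever Hypothesis 6 holds. Apply Proposition 2.1, Theorems 3.2 and 3.4, and (3). ∎

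The correction is needed here too. Example (6) with $\psi(v)=v^2$ satisfies Hypotheses 1–6, has $V\equiv0$, and has at least $2^n$ minimizers for every background state $\xi$.
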